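\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\Q}{\mathcal Q}
\newcommand{\U}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\llo}{\underline\lambda}
\newcommand{\lhi}{\overline\lambda}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\esssup}{ess\,sup}
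\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Collapse of Utility Indifference Price Bounds\\ for Incomplete Preferences in Continuous Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the indifference price bounds of Rudloff and Ulus remain narrower than the no-arbitrage bounds. We consider bounded claims, Inada utility functions and frictionless one-currency markets with continuous prices. Under mild conditions on the market, we prove a dichotomy for priors forming a total variation ball. If wealth must stay positive and $xu'(x)$ is bounded at infinity, the bounds converge to those of the central prior as the radius vanishes. For every other utility function they equal the no-arbitrage bounds, however small the radius. The same holds for relative entropy balls, with $xu'(x)/\log x$ in place of $xu'(x)$. For exponential utility this collapse occurs among priors that individually give identical prices and, on a separable probability space, after adding one generic prior.

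We then consider utilities on the half-line in a Brownian model where the Sharpe ratio is only known to lie in an interval. If the interval starts at zero, the bounds collapse as the investment horizon grows exactly when $\log(xu'(x))$ is unbounded at infinity. For any nondegenerate interval, and under a growth condition, pricing by backward recursion collapses in the limit exactly when $u$ is not logarithmic.
\medskip

\noindent{\bf Keywords:} indifference price bounds, incomplete preferences, superhedging, stability, time consistency, logarithmic utility.
\medskip

\noindent{\bf JEL Classification:} D81, G11, G13
\end{abstract}

\section{Introduction}

In an incomplete market, the absence of arbitrage often says very little about the price of a claim. Utility indifference pricing is meant to say more, but it requires the decision maker to name one probability measure and one utility function. A decision maker who cannot do so has an incomplete preference, as in Bewley~\cite{bewley}: she prefers one payoff to another only if all her priors and utility functions agree.

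Rudloff and Ulus~\cite{RU} extend indifference pricing to such preferences. A trade is acceptable if every vector of expected utilities that is attainable without it remains attainable with it. On a finite probability space, they show that the resulting price bounds lie within the no-arbitrage bounds, and they compute examples in which the inclusion is strict. This narrowing is the reason for using the concept. Whether it survives dynamic trading and the usual descriptions of uncertain beliefs is not addressed there.

We answer this question in three situations, for bounded claims, Inada utility functions and frictionless markets with continuous prices and one currency. We say that the bounds \emph{collapse} if they equal the no-arbitrage bounds for all bounded claims. In each situation the answer depends only on the domain of $u$ and on the function
\[
h(x):=xu'(x).
\]

First, let the priors form a total variation ball. We assume that some stock keeps moving until the horizon, that no information arrives exactly at the horizon, and a moment condition. If $\dom u=(0,\infty)$ and $h$ is bounded above at infinity, the bounds converge to those of the central prior as the radius vanishes. In all other cases they collapse for every positive radius (Theorem~\ref{thm:main}). For relative entropy balls the threshold is $h(x)=O(\log x)$.

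Exponential utility falls on the side of collapse, and for it we prove two stronger statements. On a separable probability space, two priors suffice, the second being generic in the sense of Baire (Theorem~\ref{thm:two}). Moreover, a committee whose members have almost the same beliefs and \emph{exactly} the same prices for every claim may be able to quote only the no-arbitrage bounds (Theorem~\ref{thm:committee}). Here the collapse is caused by the members' need to agree on a hedge, which is what distinguishes the vector optimization problem of~\cite{RU} from a list of scalar problems.

The other two situations concern a Brownian model in which the Sharpe ratio is only known to lie in an interval, as in Chen and Epstein~\cite{CE}, and utilities on $(0,\infty)$. If the interval starts at zero, the bounds for claims of fixed maturity collapse as the investment horizon grows, unless $h$ is bounded above and away from zero at infinity (Theorem~\ref{thm:long}). For any interval of positive length, and under a growth condition, pricing by backward recursion collapses as the time step vanishes, unless $h$ is constant (Theorem~\ref{thm:rec}). In both exceptional cases we prove that there is no collapse. Among the utility functions covered, only the logarithm avoids collapse in all three situations.

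Indifference prices are known to approach the superhedging price when risk aversion tends to infinity, see Delbaen et al.~\cite{six} and, for maxmin preferences, Blanchard and Carassus~\cite{BC}. They also equal it when the priors are the martingale measures themselves, see Owari~\cite[Remark 3.3]{owari}. Here the utility function is fixed and the priors can be arbitrarily close to each other. For maxmin preferences in one-period markets, Ob\l\'oj and Wiesel~\cite{OW} compute the first order effect of small ambiguity on marginal prices.

The closest work to our first result concerns the stability of utility maximization. Larsen and \v Zitkovi\'c~\cite{LZ} and Kardaras and \v Zitkovi\'c~\cite{KZ} prove continuity under a uniform integrability condition on the perturbed models, and Kardaras~\cite{kardaras} proves that the log-optimal portfolio is continuous in total variation. The counterexample in~\cite[Example 2.14]{LZ} shows that rare, very favorable events destabilize optimal wealth for $u(x)=x^{3/4}$ in a complete market. We use the same mechanism. What is new is the exact threshold on $u$, with no further integrability imposed on the perturbations, and the fact that beyond it the whole no-arbitrage interval is filled.

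We also use the known device of constructing a prior from a prescribed optimal wealth and martingale measure, as in the counterexample of Kramkov and Weston~\cite{KW}. The last result is related to the myopia of logarithmic utility~\cite{hakansson}, to the study of recursive indifference prices in~\cite{CK}, and to Stadje's observation~\cite{stadje} that iterating unscaled one-period risk measures gives degenerate limits.

Section~\ref{sect:prelim} introduces the market and the price bounds. Section~\ref{sect:small} treats small sets of priors, and Section~\ref{sect:drift} treats an uncertain Sharpe ratio. Section~\ref{sect:ex} discusses power utility and gives a numerical example. The proofs of the preliminary results and of the cases without collapse are in the Appendix.

\section{Preliminaries}\label{sect:prelim}

We describe the market, restate the definitions of~\cite{RU} for a general probability space, and record how a single martingale measure bounds the price.

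\subsection{The Market}

Let $(\Omega,\F,(\F_t)_{t\in[0,T]},\P)$ satisfy the usual conditions, with $\F_0$ trivial and $\F=\F_T$. We write $\E$ for $\E_\P$. The interest rate is zero and the stock prices form a continuous vector semimartingale $S$. The set $\M$ of equivalent local martingale measures is assumed to be nonempty.

Let $\G$ be the linear space of terminal values of bounded stochastic integrals $\int H\,dS$, and let $\A(x):=x+\G$. These integrals are martingales under every $R\in\M$. The no-arbitrage bounds of a claim $C\in L^\infty$ are
\[
\pi^+(C):=\sup_{R\in\M}\E_RC,\qquad \pi^-(C):=-\pi^+(-C).
\]
The following facts are versions of results in~\cite{kramkov} and~\cite{KS}.

\begin{proposition}\label{prop:super}
Let $C\in L^\infty$ and $R^0\in\M$.
\begin{enumerate}
\item There is $G\in\G$ with $\pi^+(C)+G\ge C$.
\item The supremum defining $\pi^+(C)$ can be restricted to those $R$ for which $dR/dR^0$ is bounded.
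\end{enumerate}
\end{proposition}

\subsection{Indifference Price Bounds}

A \emph{utility function} is a strictly concave, continuously differentiable function $u$ on $\dom u=(0,\infty)$ or $\dom u=\R$ whose derivative maps onto $(0,\infty)$. We write $I:=(u')^{-1}$. A \emph{prior} is a probability measure equivalent to $\P$. A preference is given by a set $\Q$ of priors and a finite set $\U$ of utility functions with a common domain, which contains the initial endowment $x_0$.

A random variable $Z$ is \emph{feasible} if it takes values in a compact subset of this domain. For such $Z$ let $U(Z):=(\E_Qu(Z))_{Q\in\Q,u\in\U}$. The lower image of the utility maximization problem is
\[
V(x,C):=\cl\bigcup\big\{U(Z)-\R_+^{\Q\times\U}\;\big|\;Z\in\A(x)+C\text{ feasible}\big\},
\]
where the closure is taken in the product topology.

\begin{definition}[\cite{RU}]
The set-valued sell and buy prices of $C\in L^\infty$ are
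\[
P^s(C):=\{p\in\R\mid V(x_0+p,-C)\supseteq V(x_0,0)\},\qquad P^b(C):=-P^s(-C).
\]
The indifference price bounds are $p^s(C):=\inf P^s(C)$ and $p^b(C):=\sup P^b(C)$.
\end{definition}

The set $P^s(C)$ is an upper set, and it shrinks when priors are added. Adding a superhedge to any strategy shows that $p^s\le\pi^+$. We say that the bounds \emph{collapse} if $p^s(C)=\pi^+(C)$ for all $C\in L^\infty$. Then also $p^b=\pi^-$, so we state our results for the sell price only.

\subsection{Scalarization and Marginal Measures}

For a prior $Q$, a utility function $u$, a date $t<T$ and $\xi\in L^\infty$, let
\[
v_t^Q(\xi):=\esssup\E_Q[u(x_0+\xi+G)\mid\F_t].
\]
Here $G\in\G$ ranges over the gains from trading after $t$ for which $x_0+\xi+G$ is feasible.

\begin{proposition}\label{prop:scal}
If $p\in P^s(C)$, then $v_0^Q(p-C)\ge v_0^Q(0)$ for all $u\in\U$ and $Q\in\conv\Q$. The converse holds if $\U$ is a singleton.
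\end{proposition}

The next statement is the familiar comparison of a sell price with the marginal price of Davis~\cite{davis}. We call $R\in\M$ \emph{marginal for $Q$ at time $t$} if there is $\hat X=x_0+\int_t^TH\,dS$, with values in $\dom u$ and with an integral process bounded from below, such that
\[
u(\hat X)\in L^1(Q),\qquad \E_R[\hat X\mid\F_t]=x_0,\qquad u'(\hat X)\frac{dQ}{dR}\text{ is $\F_t$-measurable}.
\]

\begin{proposition}\label{prop:marg}
Let $R$ be marginal for $Q$ at time $t$, and let $p\in L^\infty(\F_t)$ satisfy $v_t^Q(p-C)\ge v_t^Q(0)$. Then $p\ge\E_R[C\mid\F_t]$. In particular, $p^s(C)\ge\E_RC$ if $R$ is marginal at time $0$ for some $Q\in\conv\Q$ and $u\in\U$.
\end{proposition}

\section{Price Bounds for Small Sets of Priors}\label{sect:small}

The following assumption is in force throughout this section.

\begin{assumption}\label{ass}
\begin{enumerate}[a.]
\item $\F_T$ is generated by $\bigcup_{t<T}\F_t$.
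\item For each $t<T$, the price $S^1$ is almost surely not constant on $[t,T]$.
\item Some $R^0\in\M$ has a density $D^0$ with $\E[D^0\log D^0]<\infty$ and $\E[(D^0)^{-a}]<\infty$ for some $a>0$.
\end{enumerate}
\end{assumption}

It holds, for example, in every model with a Brownian filtration, nonvanishing volatility and a bounded market price of risk. We consider the sets of priors
\[
\Q_\eps:=\{Q\sim\P\mid\E\,\phi(dQ/d\P)\le\eps\},\qquad\eps\ge0,
\]
for two choices of $\phi$, each paired with a weight $\psi$:
\begin{align*}
&\text{total variation:}&&\phi(r)=|r-1|,&&\psi(x)=1;\\
&\text{relative entropy:}&&\phi(r)=r\log r-r+1,&&\psi(x)=1+\log^+x.
\end{align*}
Let $p^s_\eps$ be the sell price bound of $(\Q_\eps,\U)$. Thus $p_0^s$ belongs to the single prior $\P$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item Suppose that the common domain is $(0,\infty)$ and that
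\begin{equation}\label{eq:growth}
\limsup_{x\to\infty}\frac{xu'(x)}{\psi(x)}<\infty
\end{equation}
for all $u\in\U$. Then $p_\eps^s(C)\to p_0^s(C)$ as $\eps\to0$, for every $C\in L^\infty$.
\item In all other cases, $p_\eps^s(C)=\pi^+(C)$ for every $\eps>0$ and every $C\in L^\infty$.
\end{enumerate}
\end{theorem}

The first assertion is proved in the Appendix. We turn to the second.

\subsection{Every Martingale Measure Is Marginal for a Nearby Prior}

Let $t<T$, and let $\alpha<0<\beta$ be $\F_t$-measurable, bounded and bounded away from zero. Let $\tau_n$ be the first time after $t$ at which $n(S^1-S^1_t)$ leaves $(\alpha,\beta)$, or $T$ if there is none. Define
\[
G^n(\alpha,\beta):=n(S^1_{\tau_n}-S^1_t)\in\G.
\]
For large $n$ this is a fair bet between $\alpha$ and $\beta$.

\begin{lemma}\label{lem:bet}
Almost surely, $G^n=G^n(\alpha,\beta)\in\{\alpha,\beta\}$ for all large $n$. For every $g\in L^1(\P)$,
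\[
\E[g\one_{\{G^n=\beta\}}]\to\E\Big[g\,\frac{-\alpha}{\beta-\alpha}\Big],\qquad
\E[g\one_{\{G^n=\alpha\}}]\to\E\Big[g\,\frac{\beta}{\beta-\alpha}\Big].
\]
\end{lemma}

\begin{proof}
The times $\tau_n$ decrease to $\tau:=\inf\{r>t\mid S^1_r\ne S^1_t\}$, and $\tau<T$ by Assumption~\ref{ass} b. This proves the first claim. Let $R\in\M$, $f\in L^1(R)$ and $f_r:=\E_R[f\mid\F_r]$. As $\E_R[G^n\mid\F_\tau]=0$, we have $\E_R[fG^n]=\E_R[(f_{\tau_n}-f_\tau)G^n]$. This tends to zero, since $f_{\tau_n}\to f_\tau$ in $L^1(R)$ by right continuity. Hence $\E[gG^n]\to0$ for every $g\in L^1(\P)$. The limits follow because $\one_{\{G^n=\beta\}}-(G^n-\alpha)/(\beta-\alpha)$ tends to zero boundedly.
\end{proof}

\begin{proposition}\label{prop:dense}
Suppose that $\dom u=\R$, or that $u$ violates~\eqref{eq:growth}. Let $P$ be a prior, let $R\in\M$ satisfy $\E_P\phi(dR/dP)<\infty$, and let $\eps>0$. Then there is a feasible $X\in\A(x_0)$ such that the prior $Q$ with $dQ/dR$ proportional to $1/u'(X)$ satisfies $\E_P\phi(dQ/dP)\le\eps$. The measure $R$ is marginal for this $Q$ at time $0$.
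\end{proposition}

\begin{proof}
The last sentence holds by definition. Let $D:=dR/dP$. It suffices to find $X$ and $y>0$ such that $\E_P\phi(\zeta D)$ is arbitrarily small, where $\zeta:=y/u'(X)$. Indeed, $m:=\E_P[\zeta D]$ is then close to $1$ by Jensen's inequality, and for both choices of $\phi$ we have $\E_P\phi(\zeta D/m)\le\max\{2,1/m\}\E_P\phi(\zeta D)$.

For $0<\zeta\le k$ there is a constant $c_k$ with $\phi(\zeta D)\le c_k(1+\phi(D))$, which allows dominated convergence. Truncate $1/D$ to the interval $[1/k,k]$. The product of the truncation with $D$ lies between $1$ and $D$, and tends to $1$ as $k\to\infty$. Fix a large $k$, condition the truncation on $\F_t$, and use Assumption~\ref{ass} a. We obtain $t<T$ and an $\F_t$-measurable $f$ with values in $[1/k,k]$ for which $\E_P\phi(fD)$ is as small as we wish. Put $\xi:=I(y/f)$, so that $\zeta=f$ on $\{X=\xi\}$.

Let $\dom u=(0,\infty)$. Choose $y$ so large that $\xi\le x_0/2$. For $M>x_0$ put $X:=x_0+G^n(\xi-x_0,M-x_0)$, which is feasible, and $\zeta_M:=y/u'(M)$. Since $(x_0-\xi)/(M-\xi)\le x_0/M$, Lemma~\ref{lem:bet} gives
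\[
\limsup_{n\to\infty}\E_P\phi(\zeta D)\le\E_P\phi(fD)+\frac{x_0}{M}\,\E_P\phi(\zeta_MD).
\]
Let $M\to\infty$ along a sequence with $Mu'(M)/\psi(M)\to\infty$. Eventually $1\le\zeta_M\le M$, and then $\E_P\phi(\zeta_MD)\le c\,\zeta_M\psi(M)$ with $c$ independent of $M$. The last term above is therefore at most $c\,x_0y\,\psi(M)/(Mu'(M))$, which tends to zero.

Let $\dom u=\R$. Choose $y$ so small that $\xi\ge x_0+1$, and put $X:=x_0+G^n(-M,\xi-x_0)$. Then $X\le\xi$, so $\zeta\le f\le k$. By Lemma~\ref{lem:bet}, $P(X\ne\xi)$ tends to zero as $n\to\infty$ and then $M\to\infty$. Hence $\E_P\phi(\zeta D)\to\E_P\phi(fD)$.
\end{proof}

Let $\M^0$ be the set of $R\in\M$ with $dR/dR^0$ bounded. These measures have finite entropy relative to $\P$.

\begin{proof}[Proof of Theorem~\ref{thm:main}-2]
Some $u\in\U$ satisfies the hypothesis of Proposition~\ref{prop:dense}. Taking $P=\P$, we see that each $R\in\M^0$ is marginal for some $Q\in\Q_\eps$. By Propositions~\ref{prop:marg} and~\ref{prop:super}, $p_\eps^s(C)\ge\sup_{R\in\M^0}\E_RC=\pi^+(C)$.
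\end{proof}

\subsection{Exponential Utility: Two Priors and Unanimous Committees}

The ball $\Q_\eps$ contains infinitely many priors, and some of them give extreme prices on their own. We now show that, for exponential utility, either feature can be dropped. In this subsection $\U=\{u\}$ with $u(x)=-e^{-\gamma x}$, $\gamma>0$.

For $R\in\M^0$ with $D:=dR/d\P$, for $G\in\G$, and for an integrable $Z>0$ that is bounded away from zero, let
\[
\Gamma_R(Z,G):=\log\E[Ze^{-G}]-\E_R\log Z+\E_R\log D.
\]
All terms are finite because $R$ has finite entropy.

\begin{lemma}\label{lem:gap}
If $Z$ is proportional to the density of a prior in $\conv\Q$, then $p^s(C)\ge\E_RC-\Gamma_R(Z,G)/\gamma$ for all $C\in L^\infty$.
\end{lemma}

\begin{proof}
Let $p\in P^s(C)$. By Proposition~\ref{prop:scal} and Jensen's inequality,
\[
\E[Ze^{-G}]\ge\inf_{G'\in\G}\E_R\Big[\frac ZD\,e^{-G'-\gamma(p-C)}\Big]\ge\exp\Big(\E_R\log\frac ZD-\gamma(p-\E_RC)\Big).\qedhere
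\]
\end{proof}

\begin{theorem}\label{thm:two}
Let Assumption~\ref{ass} hold, let $L^1(\P)$ be separable and let $u$ be exponential. There is a dense $G_\delta$ set of priors $Q$, for the total variation distance, such that the bounds of the preference with the two priors $\P$ and $Q$ collapse.
\end{theorem}

\begin{proof}
Identify priors with their densities $Z$. The function $Z\mapsto\P(Z=0)=\inf_n\E(1-nZ)^+$ is upper semicontinuous on the complete space of all probability densities. So the priors form a $G_\delta$ subset of that space, and hence a Baire space.

For $R\in\M^0$ and $\delta>0$, let $O(R,\delta)$ be the set of priors $Z$ such that $\Gamma_R(w+Z,G)<\delta$ for some $w>0$ and $G\in\G$. This set is open, since $\E[(w+Z)e^{-G}]$ is continuous in $Z$ and $\E_R\log(w+Z)$ is lower semicontinuous by Fatou's lemma.

By Proposition~\ref{prop:dense}, priors of the form $Z=cDe^G$ with $c>0$ and $G\in\G$ are dense. For such a prior, $\E_R\log(w+Z)\ge\log c+\E_R\log D$, so
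\[
\Gamma_R(w+Z,G)\le\log\big(c+w\,\E e^{-G}\big)-\log c.
\]
This is less than $\delta$ for small $w$. Thus $O(R,\delta)$ is dense.

Let $(R_j)$ be dense in $\M^0$. The intersection of the sets $O(R_j,1/k)$ is a dense $G_\delta$. For a prior in it, Lemma~\ref{lem:gap} gives $p^s(C)\ge\sup_j\E_{R_j}C=\pi^+(C)$ for all $C$.
\end{proof}

Theorem~\ref{thm:two} gives no control over the tails of the second density. In the next result, every density is bounded and bounded away from zero.

\begin{theorem}\label{thm:committee}
Let Assumption~\ref{ass} hold, let $u$ be exponential and let $\eps>0$. Let $\Q$ be the set of priors whose density is at most $1+\eps$ and is proportional to $e^G$ for some $G\in\G$.
\begin{enumerate}
\item Each $Q\in\Q$, taken alone, gives the same buy and sell prices as $\P$ for all $C\in L^\infty$.
\item For every $C\in L^\infty$ and $\delta>0$, some two priors in $\Q$ together give $p^s(C)\ge\pi^+(C)-\delta$. In particular, the bounds of $\Q$ collapse.
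\end{enumerate}
\end{theorem}

\begin{proof}
The first claim holds because $\E_Qu(Z)$ is a fixed positive multiple of $\E u(Z-G/\gamma)$ and $\G$ is a linear space.

For the second, let $R\in\M^0$ have density $D$ and let $\eta>0$. Truncating $D$ and conditioning, we find $t<T$ and an $\F_t$-measurable $f>0$ with $\log f$ bounded and $\Gamma_R(f,0)<\eta$. Fix $c>\|\log f\|_\infty$, put $a_\pm:=c\pm\log f$, and for $M>2c$ let
\[
G_0:=G^n(-M,a_-),\qquad G_1:=G^n(-M,a_+),\qquad G_2:=-G^n(-a_+,M).
\]
Then $G_0\le a_-$ and $G_1,G_2\le a_+$. By Lemma~\ref{lem:bet}, the probability that all three are equalities tends to $1$ as $n\to\infty$ and then $M\to\infty$. Since $a_-+a_+=2c$ is constant, the priors $Q_1,Q_2$ with densities proportional to $e^{G_0+G_1}$ and $e^{G_0+G_2}$ eventually belong to $\Q$.

The bets $G_1$ and $G_2$ cannot both lose. If $n(S^1-S^1_t)$ reaches $a_+$ or $-a_+$, one of them is stopped at $a_+$ at the first such time. Otherwise $G_1=-G_2$. Hence $Y:=e^{G_1}+e^{G_2}$ lies in $[1,2e^{2c}]$, and it tends to $2e^cf$ in probability. As $\E_RG_0=0$, bounded convergence gives
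\[
\Gamma_R(e^{G_0}Y,G_0)=\Gamma_R(Y,0)\to\Gamma_R(f,0)<\eta.
\]
Now $e^{G_0}Y$ is proportional to the density of a mixture of $Q_1$ and $Q_2$. By Lemma~\ref{lem:gap}, this pair gives $p^s(C)\ge\E_RC-\eta/\gamma$. Proposition~\ref{prop:super} completes the proof.
\end{proof}

\section{Price Bounds for an Uncertain Sharpe Ratio}\label{sect:drift}

The priors constructed so far disagree strongly about rare events. We now exclude this by allowing only bounded changes of drift.

Let the filtration be generated by a $\P$-Brownian motion $(W,B)$, where $W$ is one-dimensional and $B$ has at least one component. There is one stock, with $dS=\sigma S\,dW$ for a strictly positive, locally square integrable predictable process $\sigma$. So $\P\in\M$, and $B$ drives the untraded risk. The elements of $\M$ have continuous density processes $N=\mathcal E(\int\nu\,dB)$. Fix $0\le\llo<\lhi$, and let
\[
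\Q:=\{Q^\lambda\mid\lambda\text{ predictable, }\llo\le\lambda\le\lhi\},\qquad
\frac{dQ^\lambda}{d\P}:=\frac1{Z^\lambda_T},\qquad
Z^\lambda:=\exp\Big(-\int\lambda\,dW+\frac12\int\lambda^2dt\Big).
\]
This set is convex. Under $Q^\lambda$ the stock has Sharpe ratio $\lambda$ and $B$ is still a Brownian motion. Thus all priors agree on the law of the untraded risk.

In this section $\U=\{u\}$ and $\dom u=(0,\infty)$. We use the following consequence of martingale representation. If a positive integrable payoff $\hat X$ depends only on $\F_\tau$ and on the increments of $W$ after a stopping time $\tau$, it can be replicated from the capital $\E[\hat X\mid\F_\tau]$ by trading after $\tau$.

\subsection{Long Investment Horizons}

We fix a maturity $T_0$ and write $p_T^s$ for the sell price bound at investment horizon $T>T_0$. For claims maturing at $T_0$, the no-arbitrage bounds do not depend on $T$. Recall that $h(x)=xu'(x)$.

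\begin{theorem}\label{thm:long}
In the model of this section, let $\llo=0$ and $C\in L^\infty(\F_{T_0})$.
\begin{enumerate}
\item If $\log h$ is bounded at infinity, then $\sup_Tp_T^s(C)<\pi^+(C)$ whenever $\pi^-(C)<\pi^+(C)$.
\item Otherwise, $p_T^s(C)\to\pi^+(C)$ as $T\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion is proved in the Appendix. For the second, let $N$ be the $\F_{T_0}$-measurable density of some $R\in\M$, with $1/k\le N\le k$. By stopping density processes, we see that such measures approximate $\pi^+(C)$. By Proposition~\ref{prop:marg}, it suffices to show that $R$ is marginal for some prior when $T$ is large.

Since $\log h$ is unbounded, there are $x_1,x_2>x_0$ and $y>0$ with
\[
h(x_1)<x_0y/k,\qquad h(x_2)>x_0yk.
\]
For $z,x>0$ let $Y_r:=z\exp(-\lhi W_r+\lhi^2r/2)$, let $\tau$ be the first time at which $Y\le u'(x)$, and put $F_r(z,x):=\E\,I(Y_{\tau\wedge r})$. This function is continuous in $(z,x)$ and nonincreasing in $z$.

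If $z\le u'(x)$, then $F_r(z,x)=I(z)\ge x$. If $z>u'(x)$, then $\P(\tau<\infty)=u'(x)/z$, because $1/Y$ is a positive continuous martingale tending to zero. As $I(\infty)=0$, bounded convergence gives $F_r(z,x)\to h(x)/z$ as $r\to\infty$. Note that $y/k>h(x_1)/x_0>u'(x_1)$. Consequently, for all large $r$ and all $z\in[y/k,yk]$,
\[
F_r(z,x_1)\le F_r(y/k,x_1)<x_0<F_r(yk,x_2)\le F_r(z,x_2).
\]
Take $r=T-T_0$, and let $x(z)$ be the smallest solution of $F_r(z,x)=x_0$ between $x_1$ and $x_2$. It is a measurable function of $z$.

Let $\lambda=\lhi$ from time $T_0$ until $yNZ^\lambda$ is first at or below $u'(x(yN))$, and let $\lambda=0$ at all other times. Then $\hat X:=I(yNZ^\lambda_T)$ satisfies $\E[\hat X\mid\F_{T_0}]=x_0$. So it is replicated from $x_0$ by trading after $T_0$, and $\E_R\hat X=x_0$. Moreover $u'(\hat X)\,dQ^\lambda/dR=y$. Finally, $u(\hat X)\in L^1(Q^\lambda)$, because $\hat X$ is bounded and $u(\hat X)\ge u(x_0)-x_0u'(\hat X)$. Thus $R$ is marginal for $Q^\lambda$.
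\end{proof}

\subsection{Backward Recursion}

A natural way to use the method of~\cite{RU} over many periods is to price one period at a time. We call $p\in L^\infty(\F_t)$ a \emph{time-$t$ sell price} of $\xi\in L^\infty$ if
\[
v_t^Q(p-\xi)\ge v_t^Q(0)\qquad\text{for all }Q\in\Q.
\]
The endowment at the pricing date is always $x_0$ and the horizon $T$ is fixed. For $t=0$ this condition means $p\in P^s(\xi)$, by Proposition~\ref{prop:scal}.

Let $t_i:=iT/n$. Define $p^{(n)}(C)$ as the infimum of $p_0$ over all sequences in which $p_n=C$ and each $p_i$, $i<n$, is a time-$t_i$ sell price of $p_{i+1}$. The wealth of a superhedge provides such a sequence, so $p^{(n)}(C)\le\pi^+(C)$.

\begin{theorem}\label{thm:rec}
In the model of this section, suppose that $I(y)\le c(1+y^{-k})$ for some constants $c,k>0$.
\begin{enumerate}
\item If $h$ is constant, that is, if $u$ is logarithmic, and if $0\le C\le x_0/5$, then
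\[
\limsup_{n\to\infty}p^{(n)}(C)\le\frac{x_0}4\log\E\,e^{4C/x_0}.
\]
\item Otherwise, $p^{(n)}(C)\to\pi^+(C)$ for every $C\in L^\infty$.
\end{enumerate}
\end{theorem}

The bound in the first assertion excludes collapse. Indeed, if $C$ is nonconstant and depends on $B$ only, it is strictly less than $\pi^+(C)=\esssup C$. Its proof is in the Appendix.

\begin{proof}[Proof of Theorem~\ref{thm:rec}-2]
\emph{Step 1: the cost of the optimal payoff depends on the Sharpe ratio.} With $\chi$ standard normal, let
\begin{equation}\label{eq:J}
J(v,y):=\E\,I\big(ye^{\sqrt v\chi+v/2}\big),\qquad v,y>0.
\end{equation}
By the growth condition, $J$ is smooth and $2J_v=J_{ss}+J_s$ in the variable $s=\log y$. Suppose that $J_v(v,\cdot)$ vanishes identically for some $v$. Then $J(v,y)=a/y+b$ for constants $a,b$. The Gaussian transform~\eqref{eq:J} fixes $1/y$ and $1$, and it is injective on functions of at most exponential growth in $s$. Hence $I(y)=a/y+b$. As $I(\infty)=0$, we get $b=0$ and $h\equiv a$, which is excluded.

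Fix $t^*<t'<T$ and $\lambda_0\in(\llo,\lhi)$. By the above, there are $\theta_0>0$ with $\lambda_0\pm\theta_0\in(\llo,\lhi)$ and a nonempty open interval $O$ such that
\[
\theta\mapsto J\big((\lambda_0+\theta)^2(T-t'),y\big)
\]
is strictly monotone on $[-\theta_0,\theta_0]$, in the same direction for all $y\in O$.

\emph{Step 2: a band of marginal utilities is compatible with wealth $x_0$.} For $t\le t^*$ put
\[
F(t,y,\theta):=\E\,J\big((\lambda_0+\theta\one_O(Y))^2(T-t'),Y\big),\qquad
Y:=y\,e^{\lambda_0\sqrt{t'-t}\,\chi+\lambda_0^2(t'-t)/2}.
\]
Then $F$ is continuous and strictly monotone in $\theta$. The function $F(t,y,0)=J(\lambda_0^2(T-t),y)$ decreases strictly from $\infty$ to $0$ in $y$. So $F(t,y(t),0)=x_0$ defines a continuous function $y(t)$. By compactness there is $\eta>0$ such that, for $t\le t^*$ and $|\log(y/y(t))|\le\eta$, the equation $F(t,y,\theta)=x_0$ has a unique solution $\theta(t,y)\in[-\theta_0,\theta_0]$. This solution is continuous in $(t,y)$.

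\emph{Step 3: one period.} Let $N$ be the density process of an element of $\M$, and let $(p_i)$ be a sequence as in the definition of $p^{(n)}(C)$. Suppose that $t_{i+1}\le t^*$. Starting at $t_i$, consider
\[
Y_t:=y(t_i)\,\frac{N_{t\wedge\tau_i}}{N_{t_i}}\,\frac{Z^\lambda_t}{Z^\lambda_{t_i}}.
\]
Here $\lambda=\lambda_0$ on $[0,t']$, and $\tau_i$ is the minimum of $t_{i+1}$ and the first time at which $|\log(Y_t/y(t))|=\eta$. On $(t',T]$ we set $\lambda=\lambda_0+\theta(\tau_i,Y_{\tau_i})\one_O(Y_{t'})$. The payoff $\hat X:=I(Y_T)$ satisfies
\[
\E[\hat X\mid\F_{\tau_i}]=F\big(\tau_i,Y_{\tau_i},\theta(\tau_i,Y_{\tau_i})\big)=x_0,
\]
so it is replicated from $x_0$ by trading after $\tau_i$. The growth condition and concavity give $u(\hat X)\in L^1(Q^\lambda)$. Hence the martingale measure with density $N_{\tau_i}/N_{t_i}$ is marginal for $Q^\lambda$ at time $t_i$. By Proposition~\ref{prop:marg},
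\begin{equation}\label{eq:step}
p_i\ge\E\Big[\frac{N_{\tau_i}}{N_{t_i}}\,p_{i+1}\Bigm|\F_{t_i}\Big].
\end{equation}
If $t_{i+1}>t^*$, then~\eqref{eq:step} holds with $\tau_i:=t_i$, since $\P$ is marginal at every date for the constant Sharpe ratio $\lambda_0$.

\emph{Step 4: the limit.} Iterating~\eqref{eq:step} gives $p^{(n)}(C)\ge\E[N^{(n)}C]$, where $N^{(n)}:=\prod_{i<n}N_{\tau_i}/N_{t_i}$ has mean one. The paths of $\log N$, $\log Z^{\lambda_0}$ and $\log y$ are uniformly continuous on $[0,t^*]$. So almost surely, for large $n$, we have $\tau_i=t_{i+1}$ whenever $t_{i+1}\le t^*$. Thus $N^{(n)}\to N_{t^*}$ almost surely, and in $L^1$ by Scheff\'e's lemma. It follows that $\liminf_np^{(n)}(C)\ge\E[N_{t^*}C]$. Let $t^*\to T$ and take the supremum over $N$.
\end{proof}

\begin{remark}
Let $\rho_t(C)$ be a time-$t$ sell price of $C$ for all $t<T$ and $C\in L^\infty$. Suppose that this rule is time consistent, that is, $\rho_s(C)=\rho_s(\rho_t(C))$ for $s<t$. Then $p_i:=\rho_{t_i}(C)$, $i<n$, defines an admissible sequence for every $n$. Under the assumptions of Theorem~\ref{thm:rec}-2 we conclude that $\rho_0\ge\pi^+$. A decision maker whose utility is not logarithmic therefore has no time consistent pricing rule that improves on superhedging, however short the interval $[\llo,\lhi]$ is.
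\end{remark}

\section{Special Cases and a Numerical Example}\label{sect:ex}

Let $u(x)=x^{1-\gamma}/(1-\gamma)$ with $\gamma>0$, $\gamma\ne1$, so that $h(x)=x^{1-\gamma}$. The bounds collapse in Theorem~\ref{thm:main} if $\gamma<1$, and they converge to the classical prices if $\gamma>1$. In Theorems~\ref{thm:long} and~\ref{thm:rec} they collapse in both cases. For these utility functions, the restriction $\llo=0$ in Theorem~\ref{thm:long}-2 can be dropped, and there is an explicit estimate.

\begin{proposition}\label{prop:power}
In the model of Section~\ref{sect:drift}, let $u$ be the power utility above and put
\[
K_T:=\exp\Big(\frac{|1-\gamma|}{2\gamma}\,(\lhi^2-\llo^2)(T-T_0)\Big).
\]
If $N$ is the $\F_{T_0}$-measurable density of some $R\in\M$ and $\esssup N\le K_T\essinf N$, then $p_T^b(C)\le\E_RC\le p_T^s(C)$ for all $C\in L^\infty$.
\end{proposition}

\begin{proof}
With $\kappa:=(1-\gamma)/(2\gamma)$, formula~\eqref{eq:J} reads $J(v,y)=(ye^{-\kappa v})^{-1/\gamma}$. There are $c>0$ and an $\F_{T_0}$-measurable $\ell\in[\llo,\lhi]$ with $e^{\kappa\ell^2(T-T_0)}=cN$. Let $\lambda=\lhi$ up to $T_0$ and $\lambda=\ell$ afterwards. For $\hat X:=I(yNZ^\lambda_T)$ we find $\E[\hat X\mid\F_{T_0}]=(yZ^\lambda_{T_0}/c)^{-1/\gamma}$, which is a function of $W_{T_0}$. So $\hat X$ can be replicated, and we choose $y$ such that its cost is $x_0$. Since $W$ is an $R$-Brownian motion, $\E_R\hat X=x_0$ as well. Clearly $u(\hat X)\in L^1(Q^\lambda)$. Thus $R$ is marginal for $Q^\lambda$, and Proposition~\ref{prop:marg} applies to $C$ and $-C$.
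\end{proof}

\begin{example}
Let the relative risk aversion be $\gamma=3$, let the Sharpe ratio lie in $[0.2,0.6]$, and let the investment horizon be $30$ years beyond the maturity. Then $K_T=e^{3.2}\approx24.5$. Consider the digital claim $\one_A$, where $A=\{B^1_{T_0}>0\}$. Every prior gives $A$ probability $1/2$, and the no-arbitrage bounds are $0$ and $1$. Taking $N$ proportional to $\one_A+K_T\one_{A^c}$ and then to $K_T\one_A+\one_{A^c}$, we obtain
\[
p_T^b(\one_A)\le\frac1{K_T+1}<0.04,\qquad p_T^s(\one_A)\ge\frac{K_T}{K_T+1}>0.96.
\]
The same estimates hold per unit for arbitrarily small positions. The decision maker is sure about the odds of $A$. She is not sure how useful money will be after $A$ has occurred, because that depends on future returns.
\end{example}

\appendix
\section{Appendix: Remaining Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:super}]
1. By the superhedging theorem~\cite{kramkov}, there is an integral $\int H\,dS$, bounded from below, with $\pi^+(C)+\int_0^TH\,dS\ge C$. Stopping it when it reaches $2\|C\|_\infty$ preserves the inequality.

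2. Let $c$ be the restricted supremum. Let $g\in L^\infty_+$ satisfy $\E_{R^0}[gG]=0$ for all $G\in\G$. For $\delta>0$, the measure with $R^0$-density proportional to $g+\delta$ is in $\M$. Hence $\E_{R^0}[g(C-c)]\le0$. By the Hahn--Banach theorem, there are $G^n\in\G$ such that $e_n:=(C-c-G^n)^+\to0$ in $L^1(R^0)$. The gains processes satisfy $G^n_t\ge-\|C-c\|_\infty-\E_{R^0}[e_n\mid\F_t]$. Stop them at the level $-\|C-c\|_\infty-1$. By Doob's inequality this changes them with a probability tending to zero. For the stopped gains $\tilde G^n$, the variables $(C-c-\tilde G^n)^+$ are uniformly bounded and tend to zero in probability. So $\E_RC\le c$ for all $R\in\M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scal}]
Lower images are closed convex lower sets in a locally convex space, whose dual consists of the finitely supported weights. Their inclusion is therefore equivalent to the ordering of their support functions at all nonnegative finitely supported weights. Weights that sum to one and involve a single $u$ give $v_0^Q$ for $Q\in\conv\Q$.
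\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:marg}]
We first note an approximation. Let $x_0+\xi$ be feasible, and let $\hat Z=x_0+\xi+\int_t^TH\,dS$ take values in $\dom u$, with an integral process bounded from below and $u(\hat Z)\in L^1(Q)$. Then
\begin{equation}\label{eq:approx}
v_t^Q(\xi)\ge\E_Q[u(\hat Z)\mid\F_t].
\end{equation}
Indeed, stop the integral at level $k>0$ and multiply it by $1-\theta$, where $0<\theta<1$. The resulting positions are feasible, and their utility is bounded from below uniformly in $k$. Apply Fatou's lemma as $k\to\infty$, and then concavity as $\theta\to0$.

By Bayes' formula, $\E_Q[u'(\hat X)\,\cdot\mid\F_t]=y\,\E_R[\,\cdot\mid\F_t]$ for some $\F_t$-measurable $y>0$. The inequality $u(Z)\le u(\hat X)+u'(\hat X)(Z-\hat X)$ and~\eqref{eq:approx} now give
\[
v_t^Q(0)\le v_t^Q(p-C)\le\E_Q[u(\hat X)\mid\F_t]+y\big(p-\E_R[C\mid\F_t]\big),\qquad
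v_t^Q(0)\ge\E_Q[u(\hat X)\mid\F_t].
\]
This proves the first claim. The second follows from Proposition~\ref{prop:scal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}-1]
Clearly $p^s_\eps(C)\ge p^s_0(C)$. Let $p>p_0^s(C)$, and choose $\eta\in(0,x_0)$ such that $p-2\eta$ is a sell price for $(\{\P\},\U)$. For small $\eps$ and each feasible $X\in\A(x_0)$, we construct one feasible $Z'\in\A(x_0+p)-C$ that is at least as good as $X$ for all $Q\in\Q_\eps$ and $u\in\U$. All constants below are independent of $X$ and $u$.

For $\theta\in(0,1/2]$ let $\tilde X:=(1-\theta)X+\theta x_0$. There is a feasible $Z\in\A(x_0+p-2\eta)-C$ with $\E u(Z)\ge\E u(\tilde X)-\theta$ for all $u\in\U$. Put
\[
Z':=Z+\eta+\eta X/x_0,\qquad\Delta:=u(Z')-u(\tilde X).
\]
The variables $X,Z,Z'$ are positive and have fixed $R^0$-expectations. By Assumption~\ref{ass} c.\ and H\"older's inequality, their moments of order $b:=a/(1+a)$ under $\P$ are bounded, uniformly in $\theta$. In particular, $Z$ is bounded in probability. So $\E[u(Z+\eta)-u(Z)]\ge c_0>0$, and $\E\Delta\ge c_0-\theta$.

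By~\eqref{eq:growth}, $xu'(x)/\psi(x)$ is bounded on $[\eta/2,\infty)$. This has three consequences.
\begin{enumerate}[i.]
\item We have $u(X)-u(\tilde X)\le c_1\theta\psi(X)$. Indeed, the left side is nonpositive if $X\le x_0$, and it is at most $\theta Xu'(X/2)$ otherwise.
\item We have $\Delta\ge u\big(\eta(x_0+X)/x_0\big)-u(x_0+X)\ge-c_2\psi(X)$.
\item We have $\Delta\le c_3(1+\log^+Z')^2-u(\theta x_0)$. So for fixed $\theta$, the variables $\Delta^+$ are uniformly integrable under $\P$.
\end{enumerate}
The constants $c_0,c_1$ do not depend on $\theta$, and $\E\psi(X)$ is bounded. Choosing first $\theta$ small and then $L$ large, we obtain a variable $\Delta':=\min\{\Delta,L\}-c_1\theta\psi(X)$ with
\[
u(Z')-u(X)\ge\Delta',\qquad|\Delta'|\le c_4\psi(X),\qquad\E\Delta'\ge c_0/2.
\]
For $Q\in\Q_\eps$ with density $g$, it follows that
\[
\E_Q[u(Z')-u(X)]\ge c_0/2-c_4\,\E\big[|g-1|\psi(X)\big].
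\]
In the total variation case the last expectation is at most $\eps$. In the entropy case, Young's inequality $gr\le\phi(g)+e^r-1$ with $r=\pm s\psi$ gives $s|g-1|\psi\le\phi(g)+s^2\psi^2e^{s\psi}$. For $s=\sqrt\eps\le b/2$, the moment bound shows that the expectation is at most $c_5\sqrt\eps$. Hence $p$ is a sell price for $(\Q_\eps,\U)$ when $\eps$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}-1]
Apply Proposition~\ref{prop:super} on $[0,T_0]$ to obtain $\Theta:=\pi^+(C)+G-C\ge0$. Since $\pi^-(C)<\pi^+(C)$, this variable is not zero. Let $X\in\A(x_0)$ be feasible, with wealth process $(X_t)$. The positions
\[
Z_1:=X+\frac\Theta2\Big(1+\frac X{X_{T_0}}\Big),\qquad Z_2:=\frac{X+x_0}4+\Theta
\]
are feasible. They belong to $\A(x_0+\pi^+(C))-C$ and $\A(x_0/2+\pi^+(C))-C$, respectively. The constants below do not depend on $T$, $X$ or $Q$.

As $h$ is bounded on $[x_0/4,\infty)$, we have $u(Z_2)-u(X)\ge-L$ for some $L>0$. For $c>0$ let $A:=\{\Theta\ge2c\max\{1,X_{T_0}\}\}$. On $A$ we have $Z_1\ge X+c(1+X)$, and so
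\[
u(Z_1)-u(X)\ge\frac c{1+c}\,h\big((1+c)(1+X)\big)\ge\frac c{1+c}\inf_{x\ge1}h(x)=:c_1>0.
\]
Off $A$ the difference is nonnegative. Since $\E X_{T_0}=x_0$, Markov's inequality lets us fix $c$ so small that $\P(A)\ge c_2>0$. By the Cauchy--Schwarz inequality, $Q(A)\ge c_2^2e^{-\lhi^2T_0}=:c_3$ for all $Q\in\Q$.

Choose $\theta\in(0,1)$ with $(1-\theta)c_1c_3\ge\theta L$. By concavity, $(1-\theta)Z_1+\theta Z_2$ is at least as good as $X$ under every prior. Therefore $p_T^s(C)\le\pi^+(C)-\theta x_0/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}-1]
We may take $u=\log$. Let $\gamma_0:=4/x_0$ and
\[
p_i:=\frac1{\gamma_0}\log\E[e^{\gamma_0C}\mid\F_{t_i}]+\frac{n-i}{n^2}.
\]
It suffices to show that this sequence is admissible for large $n$. Fix $i<n$ and $Q=Q^\lambda$. All expectations below are conditional on $\F_{t_i}$. Put
\[
\xi:=p_i-p_{i+1},\qquad g:=\frac{1-e^{-\gamma_0\xi}}{\gamma_0},\qquad Z:=\frac{Z^\lambda}{Z^\lambda_{t_i}}.
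\]
For large $n$ we have $|\xi|\le x_0/4$. Moreover, $\E g=(1-e^{-\gamma_0/n^2})/\gamma_0$.

Jensen's inequality gives $v^Q_{t_i}(0)\le\E_Q\log(x_0/Z_T)$. Let $\tau$ be the minimum of $t_{i+1}$ and the first time after $t_i$ at which $Z=2$. Then $q:=Q(\tau<t_{i+1}\mid\F_{t_i})\le e^{-cn}$, with $c>0$ independent of $i$ and $\lambda$.

The seller can hold the wealth $x_0/Z$ until $\tau$, reaching $X:=x_0/Z_\tau\ge x_0/2$, and hold cash until $t_{i+1}$. She can then invest $X+\xi$ so as to end with $(X+\xi)Z_{t_{i+1}}/Z_T$. By~\eqref{eq:approx},
\[
v^Q_{t_i}(\xi)-v^Q_{t_i}(0)\ge\E_Q\log\Big(1+\frac\xi X\Big)-\frac12\E_Q\int_\tau^{t_{i+1}}\lambda^2dt.
\]
The last term is $O(q)$. The absolute risk aversion of $\log$ is at most $\gamma_0$ on $[x_0/4,\infty)$, so $\log(1+\xi/X)\ge g/X=gZ_\tau/x_0$. Finally, $\E_Q[gZ_{t_{i+1}}]=\E g$ and $\E_Q|Z_{t_{i+1}}-Z_\tau|\le4q$. Altogether,
\[
v^Q_{t_i}(\xi)-v^Q_{t_i}(0)\ge\tfrac14\big(1-e^{-\gamma_0/n^2}\big)-O(e^{-cn}),
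\]
which is positive for large $n$, uniformly in $i$ and $Q$.
\end{proof}

\end{document}
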